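# Tight Round Bounds for Strongly Truthful Search of the Favorite Tuple

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database system can locate the tuple a user likes best by repeatedly displaying $s$ true tuples and asking the user to pick one. For $n$ tuples with $d$ attributes and an unknown linear utility function, Xie, Wong and Lall (SIGMOD 2019) bounded the number of rounds by $O(n/s)$ in the worst case and $O(\Delta n^{1/d}/s)$ on average. Here $\Delta$ is the maximum vertex degree of the convex hull of the database.

We show that for every fixed $d\ge3$ the optimal worst-case number of rounds is $\Theta(\log_s n+(\Delta/s)\log_\Delta n)$. The upper bound is deterministic, and the lower bound also covers randomized algorithms. We then determine the role of the dimension. When $\Delta\ge d^3$ and $n$ is large, the optimal expected number of rounds, for the worst database and user, is
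$$\Theta\big(d\log_s n+(\Delta/s)\log_\Delta n\big)$$
with absolute constants. Our algorithms always return the exact favorite tuple, and they need no assumption on the distribution or the precision of the data.

**Keywords:** regret minimization; user interaction; query complexity

## 1 INTRODUCTION

Suppose that Bob wants a laptop from a large catalogue. He cares about speed, battery life and price, but he cannot put numerical weights on them. He can, however, look at a few laptops and say which one he would take. A shop can use such answers to find his favorite laptop. It should ask few questions, and it should show only laptops that it actually sells.

Xie, Wong and Lall [15] studied this task for linear utility functions. They call an algorithm *strongly truthful* if it displays only tuples of the database. They proved a lower bound of $\Omega(\log_s n)$ rounds and matched it for $d=2$. Their main result for general $d$ [15, Theorem 5.13] concerns UH-Simplex, which walks along the edges of the convex hull. It uses $O(n/s)$ rounds in the worst case and $O(\Delta n^{1/d}/s)$ rounds on average.

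A large gap remains. Even if every vertex has three neighbors, both upper bounds are polynomial in $n$, while the lower bound is logarithmic. Moreover, the average-case bound comes from a probabilistic analysis of the simplex method, so it promises nothing to a particular user such as Bob. We close this gap in every fixed dimension.

**Contributions.**

- We give a deterministic strongly truthful algorithm with $O(d(1+\Delta/s)\log_{\Delta+s}n)$ rounds for every user. For fixed $d$ and $s\le\Delta$, it replaces the average-case factor $n^{1/d}$ of [15] by the worst-case factor $\log_\Delta n$.
- We prove that $\Omega(\log_s n+(\Delta/s)\log_\Delta n)$ rounds are necessary already for $d=3$. Hence this algorithm is optimal in every fixed dimension $d\ge3$, for all $n$, $\Delta$ and $s$.
- For $\Delta+s\ge d^3$, we give an always-correct randomized algorithm with $O((d+\Delta/s)\log_{\Delta+s}n)$ expected rounds for every user. Thus the costs of dimension and degree add rather than multiply.
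- We raise the lower bound of [15] to $\Omega(d\log_s n)$ for large $n$, using databases of degree below $4d$. This shows that the randomized algorithm is optimal in all four parameters when $\Delta\ge d^3$ and $n$ is large.

Our results concern the number of rounds. The algorithms enumerate up to $n^{2d}$ rankings, and we make no claim about practical running time.

**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Sections 4 and 5 present the two algorithms, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 RELATED WORK

Interactive regret minimization was introduced by Nanongkai et al. [13], whose algorithm displays artificial tuples. The strongly truthful algorithms of [15] are our starting point, and we reuse their test that compares a vertex with its neighbors. The search for one of the top-$k$ tuples was studied in [14]. Jamieson and Nowak [8] recover a whole ranking with $O(d\log n)$ comparisons on average over uniformly random realizable rankings. In our setting, Theorem 3.3 rules out such a bound for the worst user.

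Kane, Lovett, Moran and Zhang [10] developed an inference technique for comparison queries. With it, Zhang, Tatti and Gionis [16] reach regret ratio $\epsilon$ using $O(d\log^2(d/\epsilon)\log n)$ comparisons of true tuples. Cohen-Addad et al. [3] find the exact optimum with $O(c\log c\log n)$ comparisons, where $c$ is the conic dimension of the data. They also give an ellipsoid method that repeatedly tests optimality certificates, at a cost depending on the bit length of the data. These bounds can be better than ours for approximate answers or low-precision data. They do not give a sublinear bound in terms of $n$, $d$ and $\Delta$ for the exact problem.

Moshkov [12] and Hegedűs [7] showed that $N$ hypotheses with extended teaching dimension $M$ can be searched with $O(M\log N/\log M)$ yes/no questions. For $s=2$, their halving argument gives the bound of Theorem 4.3 once the neighbors of a vertex are used as its certificate, so we claim no novelty for that case. For general $s$, we replace the majority vote by the stable committees of Jiang, Munagala and Wang [9]. Halving alone pays for a full certificate in every phase. Section 5 avoids this by sampling small witness sets, in the spirit of Clarkson [2].

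On the negative side, [10] constructs $n$ points in $\mathbb R^3$ on which comparisons are almost useless. One level of our construction for Theorem 3.3 uses their idea, and the case $s=2$, $\Delta\approx n$ is essentially their bound. We add a recursion that keeps the degree small, using the classical operation of gluing polytopes along facets [17]. The construction for Theorem 3.4 borrows three known tools: the linear regions of ReLU networks [6], regular refinement by small perturbations [4], and a zigzag of the kind found in deformed products [1, 11].

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

The database $D$ is a set of at most $n$ points in $(0,1]^d$, with maximum value 1 in each attribute. A user is a nonnegative *utility vector* $u$ whose entries sum to 1. We write $p\succ q$ if $u\cdot p>u\cdot q$. The user's *favorite* is the point of $D$ with the largest utility.

As in [16], we assume that distinct points have distinct utilities. This covers a user who breaks ties lexicographically by attribute, since such a user answers like $u+(\delta,\delta^2,\dots,\delta^d)$ for a small $\delta>0$.

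Let $V$ be the vertex set of $\mathrm{Conv}(D)$, and assume $|V|\ge2$. Let $N_p$ be the set of neighbors of $p\in V$, and let $\deg_{\max}=\max_p|N_p|$. The integer $\Delta$ is an upper bound on $\deg_{\max}$. Throughout,
$$d\ge2,\qquad 2\le s\le n,\qquad 2\le\Delta<n,$$
so $\log_{\Delta+s}n\ge1/2$. Hidden constants are absolute unless $d$ is said to be fixed.

A *ranking* is a strict order on $V$ induced by a utility vector. We need two standard facts.

**Lemma 3.1.** *For all $p,y\in V$ there is a witness set $Q_p(y)\subseteq N_p$ of size at most $d$ such that every user with $y\succ p$ has $q\succ p$ for some $q\in Q_p(y)$. In particular, a vertex preferred to all its neighbors is the favorite.*

**Lemma 3.2.** *There are at most $n^{2d}$ rankings.*

### 3.2 Interactive Framework

In each round, the algorithm displays at most $s$ points of $D$, and the user picks the best of them. At the end the algorithm must output the favorite. This is the Maximum Utility Point Determination problem of [15]. Its output has regret ratio 0, so it also meets every positive regret target.

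By carrying the winner from one round to the next, we can find the user's best point in any set of $t$ points with $\lceil (t-1)/(s-1)\rceil$ rounds.

### 3.3 Lower Bounds

A database *defeats $T$ rounds* if no strongly truthful algorithm limited to $T$ rounds, even a randomized one, finds the favorite with probability at least $1/2$ for every user. By Markov's inequality, an always-correct algorithm then needs more than $T/2$ expected rounds for some user.

**Theorem 3.3.** *For $d\ge3$, there is a database with at most $n$ points and $\deg_{\max}\le\Delta$ that defeats $\Omega(\log_s n+(\Delta/s)\log_\Delta n)$ rounds.*

Intuitively, the hard database is a tree of depth about $\log_\Delta n$ with $\Theta(\Delta)$ branches at each node. The answers do not point to the correct branch until a point of that branch is displayed. Taking $\Delta=n-1$ shows that the $O(n/s)$ bound of [15] cannot be improved without a further parameter such as $\Delta$.

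**Theorem 3.4.** *For $d\ge4$ and $n\ge(ds)^{16d}$, there is a database with at most $n$ points and $\deg_{\max}<4d$ that defeats $(d/48)\log_s n$ rounds.*

Counting outputs cannot prove this, because $\log_2 n$ bits suffice to name the favorite. Our database instead forces the algorithm to learn $\Theta(d)$ auxiliary numbers of $\Theta(\log n)$ bits each along the way.

## 4 FIXED-DIMENSIONAL ALGORITHM

When UH-Simplex finds a neighbor better than its current vertex, it advances by one edge. We choose the current vertex so that finding any better point eliminates almost all remaining rankings.

### 4.1 Stable Committees

Regard rankings as voters and vertices as candidates. The following is Theorem 1 of [9], specialized to ranking preferences, unit weights, budget $32k$ and single-candidate deviations.

**Theorem 4.1 ([9]).** *For every nonempty set $\Pi$ of strict orders on $V$ and every integer $k\ge1$, there is a nonempty $W\subseteq V$ with $|W|\le32k$ such that, for each $q\in V$, fewer than $|\Pi|/k$ orders in $\Pi$ put $q$ above all members of $W$.*

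We maintain a set $\Pi$, which initially contains all rankings, with two operations.

- An *election* computes $W$ from $\Pi$ and finds the user's best point $p$ in $W$. For $k\ge s$ it takes $O(k/s)$ rounds.
- An *upset* is triggered by a point $q\succ p$. It keeps in $\Pi$ only the rankings that put $q$ above all of $W$. It is always followed by a new election.

**Lemma 4.2.** *For $k\ge2$, at most $2d\log_k n$ upsets occur.*

### 4.2 The Committee Algorithm

Algorithm 1 alternates elections with the neighbor test.

**Algorithm 1** The Committee algorithm

```
1: k ← Δ + s;  Π ← all rankings
2: loop
3:    hold an election, obtaining W and p
4:    q ← the user's best point in {p} ∪ N_p
5:    if q = p then return p
6:    perform an upset with q
```

**Theorem 4.3.** *Committee is deterministic and strongly truthful, and it returns the favorite of every user within $O(d(1+\Delta/s)\log_{\Delta+s}n)$ rounds.*

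**Corollary 4.4.** *For fixed $d\ge3$, the optimal worst-case number of rounds over databases with at most $n$ points and $\deg_{\max}\le\Delta$ is $\Theta(\log_s n+(\Delta/s)\log_\Delta n)$, with or without randomization.*

*Example 4.5.* Let $d=3$ and $s=2$. For $\Delta=3$, the average-case bound of [15] is $O(n^{1/3})$, while the true worst case is $\Theta(\log n)$. For $\Delta=\sqrt n$, the two bounds are $O(n^{5/6})$ and $\Theta(\sqrt n)$.

## 5 D-DIMENSIONAL ALGORITHM

Committee may inspect a whole neighborhood after every upset, which is why its bound multiplies $\Delta/s$ by $d$. We now make full inspections $d$ times rarer. In this section $\Delta+s\ge d^3$, and we set
$$k=s+\lceil\Delta/d\rceil,\qquad r=\lceil k/d\rceil .$$

### 5.1 Information Maintenance

Besides $\Pi$ and the elected vertex $p$, we maintain a candidate set $C$, initially $V$. Define
$$I=\{q\in N_p: q\succ p\},\qquad C'=\{y\in C: Q_p(y)\cap I\neq\emptyset\}.$$
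If we learn $I$ and it is nonempty, we replace $C$ by $C'$. By Lemma 3.1, the favorite is never removed.

### 5.2 Stopping Condition

We return $p$ when we learn that $I=\emptyset$. By Lemma 3.1, the output is always correct.

### 5.3 Point Selection

We select points in two ways.

**Probe.** Draw $s$ points from $N_p$ and $r$ points from $C$, uniformly and independently. Find the user's best point among $p$, the drawn neighbors, and the witness sets $Q_p(y)$ of the drawn candidates $y$.

**Scan.** Mark all of $N_p$ as unsettled. Repeatedly display $p$ with $s-1$ unsettled neighbors, or with all of them if fewer remain. If $p$ wins, settle the displayed neighbors as lying outside $I$. Otherwise, settle only the winner, as a member of $I$. Abandon the scan once more than $\Delta/s$ members of $I$ have been found. A scan that is not abandoned *completes* and reveals $I$.

The two complement each other. If $I$ or $C'$ is large, a probe is likely to find a better point. If both are small, a scan is cheap and removes most of $C$.

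### 5.4 Algorithm Summary and Analysis

Algorithm 2 does not know which case holds, so it chooses at random.

**Algorithm 2** The Probe-Scan algorithm

```
1: Π ← all rankings;  C ← V;  hold an election
2: loop
3:    with probability 1/d:
4:       run a scan
5:       if it completes with I = ∅ then return p
6:       if it completes with I ≠ ∅ then C ← C'
7:    otherwise:
8:       q ← the winner of a probe
9:       if q ≠ p then perform an upset with q and hold an election
```

**Theorem 5.1.** *Let $\Delta+s\ge d^3$. Probe-Scan is strongly truthful and always correct. For every database and every user, its expected number of rounds is*
$$O\big((d+\Delta/s)\log_{\Delta+s}n\big).$$

**Corollary 5.2.** *Let $d\ge3$, $\Delta\ge4d$, $\Delta+s\ge d^3$ and $n\ge(ds)^{16d}$. Over databases with at most $n$ points and $\deg_{\max}\le\Delta$, the optimal worst-case expected number of rounds is*
$$\Theta\big(d\log_s n+(\Delta/s)\log_\Delta n\big).$$

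**Comparison.** The expectation in Theorem 5.1 is only over the algorithm's own random choices, whereas the average in [15] is over inputs. For $s=2$ and $\Delta\ge d^3$, the bound is $O(\Delta\log_\Delta n)$. This has no dependence on $d$, and it is a factor $d$ below the bound obtained by halving [7, 12].

## 6 CONCLUSION

We determined the number of rounds needed to find a user's favorite tuple with true tuples only, in every fixed dimension $d\ge3$. We also determined the dependence on the dimension in the range of Corollary 5.2. That dependence remains open outside this range, for example when $s=2$ and $\Delta=\Theta(d)$. It is also open whether a deterministic algorithm can match Theorem 5.1.

## A PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 3.1.** A polytope lies in the cone spanned by the edges at any of its vertices [17, Lemma 3.6]. By Carathéodory's theorem for cones, $y-p$ is a nonnegative combination of at most $d$ vectors $q-p$ with $q\in N_p$. Let $Q_p(y)$ consist of these $q$. If $u\cdot(y-p)>0$, then $u\cdot(q-p)>0$ for one of them. □

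**Proof of Lemma 3.2.** A ranking is determined by the region containing $u$ in the arrangement of the $N=\binom{|V|}2$ hyperplanes $u\cdot(p-q)=0$. There are at most $\sum_{i\le d}\binom Ni\le(N+1)^d\le n^{2d}$ regions [5]. □

**Proof of Lemma 4.2.** Since $p$ is the user's best point of $W$ and $q\succ p$, the user's ranking survives each upset. By Theorem 4.1, each upset divides $|\Pi|$ by at least $k$. Now apply Lemma 3.2. □

**Proof of Theorem 4.3.** Only vertices are displayed, and the output is correct by Lemma 3.1. There are at most $1+2d\log_{\Delta+s}n$ iterations, each with $O(1+\Delta/s)$ rounds. □

**Proof of Theorem 5.1.** Only vertices are displayed, and correctness was shown in Section 5.2. From $\Delta+s\ge d^3$ we get
$$k\ge(\Delta+s)/d\ge(\Delta+s)^{2/3}\ge d^2,\qquad r\ge(\Delta+s)^{1/3},\qquad dr\le2k.$$

*Cost of an iteration.* A probe involves at most $1+s+dr\le3k+1$ points. Hence a probe and an election together take $O(k/s)=O(1+\Delta/(ds))$ rounds. In a scan, $p$ wins at most $\lceil\Delta/(s-1)\rceil$ rounds and loses at most $\Delta/s+1$. A scan is run with probability $1/d$. So, given any history, an iteration takes $O(1+\Delta/(ds))$ expected rounds.

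*Number of iterations.* Call an iteration *heavy* if, at its start, $|I|>\Delta/s$ or $|C'|>|C|/r$. Call it *light* otherwise.

In a heavy iteration, a probe is run with probability at least $1/2$. If $|I|>\Delta/s$, the drawn neighbors miss $I$ with probability at most $(1-1/s)^s<1/2$. If $|C'|>|C|/r$, the drawn candidates miss $C'$ with probability at most $(1-1/r)^r<1/2$. A hit of either kind puts a member of $I$ into the probe. So, given the history, a heavy iteration causes an upset with probability at least $1/4$. By Lemma 4.2, the expected number of heavy iterations is at most $8d\log_k n$.

In a light iteration, a scan is run with probability $1/d$. It completes, and it either ends the algorithm or divides $|C|$ by at least $r$. The set $C$ never grows and always contains the favorite, so this happens at most $1+\log_r n$ times. The expected number of light iterations is therefore at most $d(1+\log_r n)$.

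In total there are $O(d\log_{\Delta+s}n)$ iterations in expectation. Multiplying by the conditional cost of an iteration and adding the first election gives the bound. □

**Proof of Corollaries 4.4 and 5.2.** The upper bounds follow from Theorems 4.3 and 5.1, because $\log_{\Delta+s}n\le\min(\log_s n,\log_\Delta n)$. The lower bounds follow from Theorem 3.3, together with Theorem 3.4 for Corollary 5.2 when $d\ge4$. □

## B THE DEGREE LOWER BOUND

### B.1 Conventions

For both lower bounds we construct a finite set $X\subset\mathbb R^{d'}$ with $d'\le d$, and a finite set $U$ of vectors with last coordinate 1 and no ties on $X$.

Such a pair can be put in the form of Section 3.1. For a large $R$, add $R$ to the first $d'-1$ coordinates of each $u\in U$, and subtract $R\sum_{i<d'}x[i]$ from the last coordinate of each $x\in X$. This preserves inner products and makes all vectors positive. Next, translate $X$ into the positive orthant and scale each attribute to have maximum 1, scaling its weight inversely. Finally, pad with attributes of value 1 and weight 0, and normalize the vectors. No comparison and no vertex degree changes.

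By averaging, it suffices to show that every deterministic $T$-round algorithm succeeds on less than half of $U$.

### B.2 The Construction

A *dome* is a finite set in $\mathbb R^3$ in which three *base* points span a horizontal triangle and all other points lie strictly above the interior of that triangle. Let $[b]=\{1,\dots,b\}$. For a string $w$, let $w_{\le i}$ be its prefix of length $i$.

**Lemma B.1.** *Let $b\ge12$ and $L\ge0$. There is a dome $X_L$ with at most $5b^L$ points, an address in $[b]^{\le L}$ for each point, and a vector $u_w$ with last coordinate 1 for each $w\in[b]^L$, such that:*

1. *In $\mathrm{Conv}(X_L)$, every vertex has at most $6b+4$ neighbors, and every base point has at most $3b+2$.*
2. *The vector $u_w$ has no ties, and its favorite has address $w$.*
3. *If $w$ and $w'$ first differ at position $i$, then $u_w$ and $u_{w'}$ agree on the order of all points whose addresses begin with neither $w_{\le i}$ nor $w'_{\le i}$.*

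**Proof.** For $L=0$, take a dome of four points with empty addresses and any tie-free vector with last coordinate 1.

For $L\ge1$, start from $X=X_{L-1}$. The shear $x[1]\mapsto x[1]+\delta x[2]+\delta^2x[3]$, with $\delta>0$ small, keeps $X$ a dome and makes the first coordinates distinct. After scaling and translating, these coordinates lie in $[1,2]$ and the base has height 0. Transform the vectors $u_w$ so that comparisons are preserved, and rescale them to have last coordinate 1.

For $a\in[b]$ put
$$v_a=(a,a^2,1),\qquad \beta_a=(2a,-1,-a^2),\qquad \gamma_a=(1,0,-a),\qquad e_3=(0,0,1).$$
Then $\beta_a,\gamma_a,e_3$ form a basis, $v_y\cdot\beta_a=-(y-a)^2$, and $v_y\cdot\gamma_a=y-a$. With $M=2b^2$, define *copy $a$* as the image of $X$ under
$$\Phi_a(x)=e_3+M^a x[1]\,\beta_a+\eta\,x[2]\,\gamma_a+\varepsilon\,x[3]\,e_3 .$$
The set $X_L$ consists of the $b$ copies and the new base points
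$$z_1=(2R,2R,-R^2),\qquad z_2=(0,R,-R^2),\qquad z_3=(-2R,-3R,-R^2).$$
The address of $\Phi_a(x)$ is $a$ followed by the address of $x$, and each $z_j$ has the empty address. The recurrence $|X_L|=b|X_{L-1}|+3$ gives $|X_L|=4b^L+3(b^L-1)/(b-1)\le5b^L$.

*Choice of $\eta$ and $R$.* First let $\eta=\varepsilon=0$. Then
$$v_y\cdot\Phi_a(x)=1-M^ax[1](y-a)^2 .$$
For $a\ne y$ these values are below 1. They decrease strictly in the lexicographic order of $(a,x[1])$, because $1\le x[1](y-a)^2<M$. Fix $\eta>0$ small enough to preserve these strict inequalities.

Next fix $R$ so large that all copies lie above the interior of the triangle $z_1z_2z_3$, and every $v_y$ ranks $z_1,z_2,z_3$ last, in this order. With $\varepsilon=0$, the vector $v_y$ now has value 1 on copy $y$. It ranks all other points strictly below copy $y$, following one *default order* that does not depend on $y$. We finally take $\varepsilon>0$ small, so that $X_L$ is a dome.

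*Properties 2 and 3.* Define $u=u_{aw}$ by
$$u\cdot e_3=1,\qquad M^a\,u\cdot\beta_a=\varepsilon u_w[1],\qquad \eta\,u\cdot\gamma_a=\varepsilon u_w[2].$$
Then $u_{aw}\cdot\Phi_a(x)=1+\varepsilon\,u_w\cdot x$, and $u_{aw}\to v_a$ as $\varepsilon\to0$. For small $\varepsilon$, the vector $u_{aw}$ therefore ranks copy $a$ first, in the order of $u_w$, and then the other points in the default order. This gives Property 3 for $i=1$. Property 2, and Property 3 for $i>1$, follow by induction.

*Property 1.* Let $x\in X$ be a non-base point. We claim that, for small $\varepsilon$, no unit vector is maximized over $X_L$ both at $\Phi_a(x)$ and at a point outside copy $a$.

Otherwise, taking a limit gives such a unit vector for $\varepsilon=0$. There $\Phi_a(x)$ is in the relative interior of the image of the base triangle, which spans the plane $\{p: v_a\cdot p=1\}$. The unit vector must then be parallel to $v_a$. So the outside point also has $v_a$-value 1, which is a contradiction.

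Let $S$ consist of $z_1,z_2,z_3$ and the $3b$ images of base points. By the claim, every edge of $\mathrm{Conv}(X_L)$ either joins two points of $S$ or lies within one copy. In the latter case it is the image of an edge of $\mathrm{Conv}(X)$. Thus each $z_j$ has at most $3b+2$ neighbors, and the image of a base point has at most $2(3b+2)$. Every other point has at most as many neighbors as it had in $X$. □

**Proof of Theorem 3.3.** First take the points $(2a,-a^2)$ and the vectors $(y+\frac14,1)$ for $a,y\in[n]$. The hull is a polygon, there are no ties, and the $n$ favorites are distinct. A deterministic $T$-round algorithm has at most $s^T$ outputs. Since $n\ge3$ gives $n^{1/3}<n/2$, this database defeats $\frac13\log_s n$ rounds. For $\Delta<76$ this proves the theorem, because then $(\Delta/s)\log_\Delta n=O(\log_s n)$.

For $\Delta\ge76$, let $b=\lfloor(\Delta-4)/6\rfloor\ge12$ and $L=\lfloor\log_\Delta n\rfloor\ge1$. Then $X_L$ has degree at most $\Delta$ and at most $5b^L\le\Delta^L\le n$ points.

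Consider a deterministic algorithm with $T\le bL/(10s)$ rounds. Reserve $s$ consecutive positions for the points displayed in each round, and position $Ts+1$ for the output. If the algorithm succeeds on $u_w$, let $\pi_i$ be the first position holding a point whose address begins with $w_{\le i}$. These positions exist by Property 2, and $\pi_1\le\dots\le\pi_L$.

The sequence $(\pi_i)$ determines $w$. Suppose that successful strings $w\ne w'$ have the same sequence and first differ at position $i$. By Property 3 and induction on the rounds, the two runs agree in every round that ends before position $\pi_i$. Hence they place the same point at position $\pi_i$. Its address begins with both $w_{\le i}$ and $w'_{\le i}$, which is impossible.

The fraction of successful strings is therefore at most
$$\binom{Ts+L}{L}b^{-L}\le\Big(\frac{e(Ts+L)}{Lb}\Big)^L\le\Big(\frac e{10}+\frac e{12}\Big)^L<\frac12 .$$
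So $X_L$ defeats $bL/(10s)=\Omega((\Delta/s)\log_\Delta n)$ rounds. The harder of the two databases proves the theorem. □

## C THE DIMENSION LOWER BOUND

The user will hold $\Theta(d)$ pairs $(y_i,\tau_i)$, where $y_i$ is a short key and $\tau_i$ is a long number. The favorite determines all the keys. A comparison says almost nothing about $y_i$ unless it is tuned to $\tau_i$, so the algorithm must nearly determine every $\tau_i$. The database stays small because each point is tuned to at most one of the long numbers.

### C.1 From Gates to Databases

Write $t^+=\max(t,0)$. A *gate sequence* on $\mathbb R^{d'}$ is a list of functions $g_1,\dots,g_N$ in which $g_t$ is a linear combination of the coordinates and of $g_1^+,\dots,g_{t-1}^+$.

It divides the space into *cells*, which are full-dimensional closed convex cones. Initially the whole space is one cell. At step $t$, the gate $g_t$ agrees with a linear form on each current cell. If that form takes both signs on the cell, we split the cell along its kernel and call the form a *cut*. On each final cell, every gate is linear and does not take both signs.

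**Lemma C.1.** *Let $U$ be a finite nonempty set of vectors at which no cut vanishes. There is a point $p_\sigma$ for each final cell $\sigma$ such that:*

1. *The point $p_\sigma$ is a vertex of the convex hull of these points, with normal cone $\sigma$. Hence its degree is the number of facets of $\sigma$.*
2. *For all $\sigma\ne\sigma'$ there is a form $\lambda$, equal to a cut or its negative, such that $u\cdot(p_\sigma-p_{\sigma'})$ and $\lambda(u)$ have the same sign for every $u\in U$.*

**Proof.** Let $h_0=0$ and $h_t=h_{t-1}+\varepsilon_tg_t^+$. For a cell $\sigma$ present after step $t$, let $p_\sigma$ be the gradient of $h_t$ on it. We maintain Property 2 together with the following condition:

(∗) If $\sigma\cap\sigma'$ has dimension $d'-1$ and $\nu$ is its normal pointing into $\sigma'$, then $(p_{\sigma'}-p_\sigma)\cdot\nu>0$.

For the two halves of a split cell, the gradient on the positive half exceeds the other by $\varepsilon_t$ times the cut, so both conditions hold. For cells with different parents, the difference of gradients tends to that of the parents as $\varepsilon_t\to0$. The conditions are finitely many strict inequalities, so they persist for small $\varepsilon_t>0$.

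By (∗), $h_N$ is convex along every generic line, and by continuity it is convex. Thus $h_N(u)=\max_\sigma u\cdot p_\sigma$, and the normal cone of $p_\sigma$ contains $\sigma$. The points are distinct by Property 2, so their normal cones have disjoint interiors. Since the cells cover the space, the normal cones are exactly the cells. □

### C.2 One Level

Fix an integer $K\ge640$ and an even integer $m\ge6K$. Let $A=\{K+1,\dots,2K\}$. A *level* takes an input $(x,z,\tau,\psi)$ with $\psi\ge0$. It has five families of gates, in this order:

| Family | Gates | Range |
|---|---|---|
| G1 | $\tau-j\psi$ | $j\in\{m-1,m,2m,2m+1\}$ |
| G2 | $\kappa_a=2\phi-6(z-2ax+a^2\phi)$ | $a\in A$ |
| G3 | $\rho-c\phi$ | $c\in\{1,3,5\}$ |
| G4 | $\tau-j\omega$ | $j\in\{m,\dots,2m\}$ |
| G5 | $x+\zeta-a\omega$ | $a\in A$ |

The auxiliary functions and the *output* $\psi'$ are
$$\begin{aligned}
\phi&=(\tau-(m-1)\psi)^+-(\tau-m\psi)^+-(\tau-2m\psi)^++(\tau-(2m+1)\psi)^+,\\
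\rho&=\textstyle\sum_{a\in A}\kappa_a^+,\\
\omega&=(\rho-\phi)^+-(\rho-\phi)=(\phi-\rho)^+,\\
\zeta&=(\tau-m\omega)^++2\textstyle\sum_{j=m+1}^{2m-1}(-1)^{j}(\tau-j\omega)^++(\tau-2m\omega)^+,\\
\psi'&=(\rho-\phi)^+-2(\rho-3\phi)^++(\rho-5\phi)^+ .
\end{aligned}$$

These functions have simple shapes.

- The function $\phi$ is a trapezoid in $\tau$. It equals $\psi$ on $[m\psi,2m\psi]$, follows the *ramps* $\tau-(m-1)\psi$ and $(2m+1)\psi-\tau$ on either side, and is 0 elsewhere.
- The function $\zeta$ is a zigzag. On $[m\omega,2m\omega]$ it is the distance from $\tau$ to the nearest even multiple of $\omega$, and elsewhere it is 0.
- The function $\psi'$ is a tent in $\rho$. It is positive exactly when $\phi<\rho<5\phi$.

In particular,
$$0\le\zeta\le\omega\le\phi\le\psi,\qquad \psi'\ge0,\qquad \omega\psi'=0. \tag{1}$$

Let $J$ be the set of the $m-4$ numbers in $[m+2,2m-2]\cap(\mathbb Z+\frac12)$. A *sample* is an input $t=(y,y^2,\tau,1)$ with $y\in A$ and $\tau\in J$. At a sample, $\phi=1$ and $\kappa_a=2-6(y-a)^2$, so $\rho=2$ and $\psi'=1$.

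A *piece* of a function is a linear form that agrees with it on a nonempty open subset of $\{\psi\ge0\}$. Each function above has finitely many pieces and equals one of them at every input. We will evaluate pieces at samples outside their own regions. A function of $y\in A$ is *almost constant* if it is constant after removing at most one value of $y$.

**Lemma C.2.**

1. *A nonzero piece $\lambda$ of a gate vanishes at no sample. Moreover, there is an integer $j$ such that, for each $\tau\in J$ with $|\tau-j|\ge K$, the sign of $\lambda(t)$ is almost constant in $y$.*
2. *A nonzero piece $\mu$ of $\psi'$ has a nonzero $z$-coefficient. At each sample, $\mu(t)=1$ or $|\mu(t)-1|\ge1$. For each $\tau$, the sign of $\mu(t)-1$ is almost constant in $y$.*

**Proof.** Shrink the open set of the piece so that $\psi>0$ on it, and every gate is linear there and is positive, negative or identically zero. Use hats for the linear forms on this set, and let $B=\{a:\kappa_a>0\text{ there}\}$. Then $\hat\rho=\sum_{a\in B}\hat\kappa_a$. Also $\hat\zeta$ is 0 or $\pm(\tau-j\hat\omega)$ for an integer $j\ge m$.

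The G1 gates have constant nonzero signs on samples, because $m<\tau<2m$. We turn to the other functions.

*Case 0: $\hat\phi=0$.* Then $\hat\omega=\hat\zeta=\hat\psi'=0$, and $\hat\kappa_a(t)=6y(2a-y)>0$. The G3 pieces are sums of these forms, and the G4 and G5 pieces are $\tau$ and $x$. All nonzero pieces of G2–G5 are thus positive at every sample.

In the remaining cases put $F=\hat\phi(t)$. We have $F=1$ if $\hat\phi=\psi$, and $F\ge3$ if $\hat\phi$ is a ramp. Now
$$\hat\kappa_a(t)=2F-6(y-a)^2-6a^2(F-1).$$
This equals 2 if $\hat\phi=\psi$ and $y=a$, and it is at most $-4$ otherwise. This settles G2.

*Case 1: $\hat\phi=\psi$ and $B=\emptyset$.* Then $\hat\rho=\hat\psi'=0$ and $\hat\omega=\psi$. The open set lies in $\{m\psi\le\tau\le2m\psi\}$, so $\hat\zeta=\pm(\tau-j\psi)$ for some integer $j$. The G3 and G4 values are nonzero and independent of $y$. The G5 value is $y-a\pm(\tau-j)$, which is not an integer. Since $|y-a|<K$, its sign is independent of $y$ when $|\tau-j|\ge K$.

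*Case 2: all other situations.* Call $y$ *exceptional* if $\hat\phi=\psi$ and $B=\{y\}$. At most one $y$ is exceptional.

Suppose that $y$ is not exceptional. If $B\neq\emptyset$, then $\hat\rho(t)\le-2$. If $B=\emptyset$, then $\hat\rho(t)=0$ and $F\ge3$. In both situations the G3 values are negative, and $E=F-\hat\rho(t)\ge3$.

If $\hat\omega=0$, the G4 and G5 pieces are $\tau$ and $x$, which are positive. Otherwise $\hat\omega(t)=E$, and for all $j\ge m$ and $a\in A$,
$$\tau-jE<-mE/3\le-2KE<y-aE<0 .$$
So the G4 values are negative. The G5 value is $y-aE$ plus either 0 or $\pm(\tau-jE)$, and each of these three options has a fixed nonzero sign.

Suppose that $y$ is exceptional. Then $F=1$, $\hat\rho(t)=2$ and $\hat\omega(t)\in\{0,-1\}$. The G3 values are $2-c\ne0$. The G4 values are not integers. A G5 value is positive if $\hat\zeta=0$, and it is not an integer otherwise. This proves Part 1.

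A nonzero piece of $\psi'$ occurs only in Case 2 with $B\ne\emptyset$. It is $\hat\rho-\hat\phi$ or $5\hat\phi-\hat\rho$, with $z$-coefficient $\mp6|B|$. For non-exceptional $y$, these forms have values at most $-3$ and at least 7, respectively. For exceptional $y$, they have values 1 and 3. This proves Part 2. □

### C.3 Chaining the Levels

Choose $\xi\in\mathbb R^3$ such that $v=(-\xi,1)$ satisfies
$$|\lambda(v)|\ge|\lambda(t)|+2 \tag{2}$$
for every sample $t$ and every piece $\lambda$, of a gate or of $\psi'$, that is not a multiple of $\psi$. There are finitely many such pieces, each with a nonzero $(x,z,\tau)$-part. So a sufficiently long vector in a generic direction works.

Write the vectors of $\mathbb R^{3L+1}$ as $u=(w_1,\dots,w_L,u_0)$ with $w_i\in\mathbb R^3$. The first gate is $u_0$, and $\psi_1=u_0^+$. For $i=1,\dots,L$, append a level with input $(w_i-\psi_i\xi,\psi_i)$, and call its output $\psi_{i+1}$. This is a gate sequence.

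The set $U$ has one user for each $(\mathbf y,\boldsymbol\tau)\in A^L\times J^L$, given by
$$u_0=1,\qquad w_i=(y_i,y_i^2,\tau_i)+\xi .$$
By induction, at this user level $i$ receives the sample $t_i=(y_i,y_i^2,\tau_i,1)$. Its gate $\kappa_a$ is positive for $a=y_i$ and negative otherwise. Hence *users with different $\mathbf y$ lie in no common cell*.

**Lemma C.3.** *There are at most $mK^{4L}$ final cells, and each has at most $12L+1$ facets.*

**Proof.** By (1), each of the families G1, G3, G4 and G5 is pointwise nonincreasing in its index. Since $\phi\ge0$, the map $a\mapsto\kappa_a$ is concave at every point.

*Number of cells.* A cell is determined by the set of gates that are positive at one of its interior points. In a monotone family this set is a prefix, and in G2 it is an interval. So in each level G1, G2 and G3 have at most $5$, $K^2$ and $4$ patterns, respectively. Together, G4 and G5 have at most $(m+2)(K+1)$ patterns, and at most 4 if $\omega=0$.

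At any point, at most one level has $\omega>0$. Indeed, by (1), such a level outputs 0, and then $\phi=\omega=\psi'=0$ in all later levels. Counting also the gate $u_0$, the number of cells is at most
$$2L(80K^2)^L(m+2)(K+1)\le 640^LK^{2L+1}m\le mK^{4L}.$$

*Number of facets.* Fix a cell $\sigma$, and discard the gates that vanish identically on it. The zero set in $\sigma$ of each remaining gate is a proper face, and these faces cover the boundary of $\sigma$. It suffices to keep the gate $u_0$ and 12 gates per level, so that wherever a remaining gate vanishes in $\sigma$, a kept gate vanishes too.

In each of the four monotone families, keep the last gate that is positive in the interior of $\sigma$ and the first that is negative there. By monotonicity these two suffice.

No G2 gate vanishes identically, since it is strictly monotone in $w_i[2]$. Let $B$ be the interval of indices $a$ with $\kappa_a>0$ in the interior of $\sigma$. Below, we keep an index only if it lies in $A$.

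If $B=\{a_1,\dots,a_2\}$ is nonempty, keep the indices $a_1-1,a_1,a_2,a_2+1$. Suppose that $\kappa_a=0$ at a point of $\sigma$. If $a_1<a<a_2$, concavity forces $\kappa_{a_1}=0$ there. If $a>a_2+1$, concavity gives $\kappa_{a_2+1}\ge0$, so $\kappa_{a_2+1}=0$. The case $a<a_1-1$ is symmetric.

If $B=\emptyset$, then $\omega=\phi$ on $\sigma$. Choose $a_0\in\{K,\dots,2K\}$ so that, on $\sigma$, the G5 gates are nonnegative for $a\le a_0$ and nonpositive for $a>a_0$. We have
$$\kappa_{a+1}-\kappa_a=12\big(x-(a+\tfrac12)\phi\big).$$
Since $0\le\zeta\le\phi$, this difference is nonnegative for $a\le a_0-2$ and nonpositive for $a\ge a_0+1$. So at each point of $\sigma$, the maximum of $\kappa_a$ is attained at $a_0-1$, $a_0$ or $a_0+1$. All $\kappa_a$ are nonpositive on $\sigma$, so if any of them vanishes, one of these three does. We keep these three.

In both cases we keep at most $8+4=12$ gates per level. □

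**Lemma C.4.** *No cut vanishes on $U$. Each cut has an integer threshold $j$ with the following property. For any $i$, fix all parameters of the user except $y_i$, with $|\tau_i-j|\ge K$. Then the sign of the cut is almost constant in $y_i$.*

**Proof.** The cut $u_0$ equals 1 on $U$. Consider a cut made in a cell $\sigma$ by a gate of level $h$. On $\sigma$, the functions $\psi_1,\dots,\psi_h$ agree with linear forms $\hat\psi_1,\dots,\hat\psi_h$. Put
$$\Lambda_i(u)=(w_i-\hat\psi_i(u)\xi,\ \hat\psi_i(u)).$$

Let $i<h$. At each point of $\sigma$ we have $\hat\psi_{i+1}=\mu\circ\Lambda_i$ for some piece $\mu$ of $\psi'$. Finitely many hyperplanes cannot cover $\sigma$, so a single piece $\mu_i$ satisfies this identity on the whole space. In the same way, the cut equals $\lambda\circ\Lambda_h$ for a piece $\lambda$ of its gate. This piece is not a multiple of $\psi$, because $\psi_h\ge0$ while the cut takes both signs on $\sigma$.

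At a user $u$, put $\theta_i=\hat\psi_i(u)-1$, so that $\Lambda_i(u)=t_i+\theta_iv$. The value $\theta_1\in\{0,-1\}$ is the same for all users. We show by induction that $\theta_i=0$ or $|\theta_i|\ge1$.

- If $\mu_i=0$, then $\theta_{i+1}=-1$.
- If $\mu_i\ne0$ and $\theta_i=0$, then $\theta_{i+1}=\mu_i(t_i)-1$, and Lemma C.2(2) applies.
- If $\mu_i\ne0$ and $|\theta_i|\ge1$, then by (2) the value $\mu_i(t_i+\theta_iv)$ has the sign of $\theta_i\mu_i(v)$ and absolute value at least 2. So $\theta_{i+1}$ has the same sign, and $|\theta_{i+1}|\ge1$.

These cases also show that the sign of $\theta_{i+1}$ depends only on $t_i$ and the sign of $\theta_i$, and that it is almost constant in $y_i$.

The cut has the sign of $\lambda(t_h)$ if $\theta_h=0$, and by (2) it has the sign of $\theta_h\lambda(v)$ otherwise. Both are nonzero. Let $j$ be the integer given by Lemma C.2(1) for $\lambda$.

For $i>h$, the sign of the cut does not depend on $y_i$. For $i<h$, it depends on $y_i$ only through the sign of $\theta_{i+1}$, which is almost constant. For $i=h$, the value $\theta_h$ is fixed, and the claim follows from Lemma C.2(1). □

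### C.4 Counting the Rounds

**Proof of Theorem 3.4.** Let $L=\lfloor(d-1)/3\rfloor\ge d/6$, $N=n^{1/(8L)}$ and $K=\lfloor N\rfloor$. Let $m$ be the largest even integer not exceeding $\sqrt n$. The assumption on $n$ gives $K\ge(ds)^6\ge640$. Also $m\ge K^4-2\ge6K$ and $m-4\ge\sqrt n/2$.

By Lemmas C.1, C.3 and C.4, we obtain a database with at most $mK^{4L}\le n$ points and degree at most $12L+1<4d$. The users in $U$ have no ties, and users with different $\mathbf y$ have different favorites. Each pair of points inherits the threshold of the cut that decides it.

Consider a deterministic algorithm with $T\le(L/8)\log_s n$ rounds, and draw the user uniformly from $U$. In any run, at most $P=Ts^2/2$ pairs of points are displayed together. Since $T\le L^2\log_2N\le L^2\sqrt N$ and $\sqrt N\ge27L^3s^3$,
$$4L(P+1)\le4L^3s^2\sqrt N\le N/2\le K. \tag{3}$$
Say that a run *exposes* level $i$ if some pair displayed together has a threshold $j$ with $|\tau_i-j|<K$.

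*Success without exposing level $i$ is unlikely.* Fix all parameters except $y_i$. Call a pair *far* if its threshold satisfies $|\tau_i-j|\ge K$. By Lemma C.4, each far pair has a default outcome shared by all but at most one value of $y_i$.

Define a reference run by answering according to the defaults as long as all displayed pairs are far. The defaults within a round are consistent, because by (3) some value of $y_i$ realizes all of them. The reference run ends at the first round containing a pair that is not far, or at an output.

For all but at most $P$ values of $y_i$, the actual run follows the reference run to its end. Such a run either exposes level $i$ or gives the reference output, which is correct for at most one $y_i$. So the probability of succeeding without exposing level $i$ is at most $(P+1)/K$. By (3), the sum of these probabilities over all levels is at most $1/4$.

*Exposing all levels is unlikely.* There are at most $s^T$ complete sequences of answers. Each determines at most $P$ thresholds. Hence each is compatible with at most $(2KP)^L$ vectors $\boldsymbol\tau$ for which all levels are exposed. By (3), $2KP\le K^2/2\le n^{1/4}/2$. The probability of exposing all levels is therefore at most
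$$s^T\Big(\frac{2KP}{m-4}\Big)^L\le n^{L/8}\cdot n^{-L/4}<\frac14 .$$

The algorithm thus succeeds with probability less than $1/2$. Since $L/8\ge d/48$, the theorem follows. □
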